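# THE PRICE OF A WALL: THE DIMENSION OF GAIN-BOUNDED MAZE REALIZATION

Claude

*Autonomous unpublished manuscript*

## Abstract

How many latent dimensions does a wall cost? The open grid has an exact non-expansive predictor in two dimensions, while recent certificates show that three small mazes need many more. We determine the worst-case cost up to absolute constants. If actions may expand distances by a factor $1+\varepsilon$, then $w\ge2$ walls in the plane require $\Theta(\min\{\sqrt w/\varepsilon,\ \varepsilon^{-2}\})$ dimensions, and a single wall requires $\Theta(\varepsilon^{-2/3})$. One explicit code of dimension $O(\varepsilon^{-2})$ serves every maze of every size, and large random mazes of small fixed wall density need that many dimensions. The lower bounds require a new certificate, because the existing one never exceeds $O(1/\varepsilon)$ on a maze.

## 1 Introduction

A representation can identify every state and still be too narrow for a regular predictor. Anonymous (2027) measures this by the *predictive realization dimension* $d_{\rm PR}(T;L)$: the least Euclidean dimension in which the states can be placed injectively so that every action is $L$-Lipschitz. The central examples there are $8\times8$ mazes. Without internal walls, two dimensions suffice. With 6, 24 or 41 walls, at least 13, 8 or 9 are needed at gain $1.01$.

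These examples do not show what the extra dimensions pay for. The general upper bound in that paper grows with the number of states, its certificates weaken rapidly as the gain increases, and its numerical constructions are far from both. We ask: is the dimension of a maze governed by its size, its walls, or the gain, and at what rate?

Size enters only as a cap, and walls obey a square-root law. For $N\times N$ mazes with at most $w$ internal walls, where $w\ge N$, the worst-case dimension at gain $1+\varepsilon$ is

$$\Theta\big(\min\{N^2,\ \sqrt w/\varepsilon,\ \varepsilon^{-2}\}\big).$$

The square root comes from a balance. Giving a private coordinate to each cell within distance $r$ of a wall costs about $wr^2$ dimensions. The other cells can then share a translation-invariant code with correlations of order $\varepsilon r$, which costs about $(\varepsilon r)^{-2}$ dimensions. In the worst case, no encoding improves on this balance by more than a constant factor.

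Our contributions are:

- We construct explicit realizations whose dimension does not depend on the size of the maze.
- We derive a dimension certificate for arbitrary deterministic systems that can be quadratically stronger than the single-type certificate.
- We prove matching bounds for worst-case mazes and for random mazes of small fixed wall density.

## 2 Related Work

**Predictive realization.** Anonymous (2027) introduces $d_{\rm PR}$, bounds it below through path lengths in the pair graph, and bounds it above by $O(\varepsilon^{-2}\log n)$ for $n$ states using Johnson & Lindenstrauss (1984). That paper leaves open how much of its gap on mazes is due to the certificate. Asymptotically, we find that the certificate can lose a factor of order $1/\varepsilon$.

**Snowflake embeddings.** Grid coordinates realize every maze with gain at most two. Raising distances to a power $\alpha$ of order $\varepsilon$ lowers this to $1+O(\varepsilon)$. Near-isometric snowflake embeddings (Gottlieb & Krauthgamer, 2011; Bartal et al., 2011) therefore already imply a size-independent bound. The estimate $\tilde O(\varepsilon^{-3}\alpha^{-2})$ of Bartal et al. gives $\tilde O(\varepsilon^{-5})$. We obtain the optimal order, including its dependence on the walls.

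**Nearly orthogonal vectors.** Our certificate ends with the standard trace–Frobenius rank inequality (Welch, 1974; Alon, 2009), as does that of Anonymous (2027). We apply it to differences of represented states. Our translation-invariant code rests on a character sum estimate of Katz (1989), which Andersson (2008) used in the same way for Turán's power sum problem.

**Control by a common input.** An obstacle can separate particles that all receive the same commands. Becker et al. (2013) use this idea to position robot swarms. We need a version with short, reversible command sequences. In random mazes we obtain it by the detour argument familiar from chemical distances in percolation (Antal & Pisztora, 1996).

## 3 Mazes and Their Realizations

### 3.1 Setup

A *planar maze* is a set of nearest-neighbour edges of $\mathbb Z^2$, called *walls*. Its actions $\rightarrow,\leftarrow,\uparrow,\downarrow$ are the vectors $a=e_1,-e_1,e_2,-e_2$. We set $T_a(x)=x$ if $\{x,x+a\}$ is a wall, and $T_a(x)=x+a$ otherwise. An *$N\times N$ maze* is the subsystem on a square enclosed by $4N$ boundary walls.

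A representation $\phi$ has *gain at most $L$* if

$$\|\phi(T_ax)-\phi(T_ay)\|\le L\|\phi(x)-\phi(y)\|\quad\text{for all }a,x,y.$$

Thus $d_{\rm PR}(T;L)$ is the least $m\ge1$ for which some injective $\phi$ into $\mathbb R^m$ has gain at most $L$. Write $D(x,y)=\|\phi(x)-\phi(y)\|^2$. One pair of distinct states *reaches* another in $s$ steps if a word of at most $s$ actions, applied to both states, carries the first pair to the second. Such a word multiplies $D$ by at most $L^{2s}$ when $L\ge1$.

Let $d(w,\varepsilon)$ be the supremum of $d_{\rm PR}(T;1+\varepsilon)$ over planar mazes with at most $w$ walls. Define $d_N(w,\varepsilon)$ likewise for $N\times N$ mazes with at most $w$ internal walls. Throughout, $0<\varepsilon\le1$. The symbol $\asymp$ hides absolute constants, and the positive constants $c,C$ may change between occurrences.

### 3.2 Paying only near the walls

An action either translates a pair rigidly or changes its displacement by one unit. A code with translation-invariant inner products handles the first case exactly. The second case occurs only when one of the two cells touches a wall.

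We can handle it by making correlations $O(\varepsilon)$ everywhere. Alternatively, we can make cells at walls orthogonal to all others and blend into the shared code over a distance $r$. Each step then changes a correlation by only $O(1/r)$ times its value in the shared code. Appendix A carries out both constructions.

**Proposition 1 (Explicit realizations).**

(a) *One injective map $\mathbb Z^2\to\mathbb R^m$, with $m\le C\varepsilon^{-2}$, has gain at most $1+\varepsilon$ for every maze.*

(b) *Let $1\le r\le\varepsilon^{-2/3}$, and let $n_r$ count the cells at $\ell_1$-distance less than $r$ from an endpoint of a wall. Then*
$$d_{\rm PR}(T;1+\varepsilon)\le n_r+C(\varepsilon r)^{-2}.$$

Many walls need not be expensive. Suppose the walls are invariant under $q\mathbb Z^2$, and represent $x$ by $\varepsilon x$ together with the one-hot code of $x\bmod q$. Congruent cells always move rigidly. Any other pair has distance at least $\sqrt2$, and one action increases that distance by at most $\varepsilon$.

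**Proposition 2 (Periodic mazes).** *A planar maze with period $q$ satisfies $d_{\rm PR}(T;L)\le q^2+2$ for every $L>1$.*

A lower bound must therefore exploit differences between the surroundings of different cells.

## 4 Chord Certificates and Sharp Bounds

### 4.1 From nearby pairs to dimension

Proposition 9 of Anonymous (2027) states that if all pairs from a set of $k\ge2$ states reach one another in $h$ steps, then

$$d_{\rm PR}(T;L)\ge\frac{k-1}{1+k\sinh^2(h\log L)}.\tag{1}$$

In a maze, $h$ cannot be small. Let $d_-\ge1$ and $d_+$ be the least and greatest Euclidean distances among the $k$ cells. Packing discs gives $k\le(2d_+/d_-+1)^2$. One action changes a grid distance by at most one, so $h\ge d_+-d_-\ge(\sqrt k-3)/2$. For $k\ge36$ and $L=1+\varepsilon$, it follows that $h\log L\ge\varepsilon\sqrt k/8$. The right side of (1) is then at most $k/(1+k^2\varepsilon^2/64)\le4/\varepsilon$.

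**Proposition 3 (Limit of the single-type certificate).** *For every maze and every witness, the right side of (1) at $L=1+\varepsilon$ is at most $\max\{35,4/\varepsilon\}$.*

To pass this limit, we use long paths only to fix the scale, and short paths to control angles. Consider any deterministic system and any $L>1$. Choose $k$ *chords* $(x_i,x_i')$, each a pair of distinct states.

- A state $o$ is a *hub of depth $h$* if every chord reaches $\{o,z\}$ in $h$ steps, for every chord endpoint $z\ne o$.
- The *exchange length* $s_{ij}$ is the least $s$ such that $\{x_i,z\}$ and $\{x_i',z\}$ reach each other in $s$ steps, for both $z\in\{x_j,x_j'\}$. It is infinite if there is no such $s$ or the two chords share a state.

Take a realization of gain at most $L$ and put $\delta_i=\phi(x_i')-\phi(x_i)$. By the triangle inequality through the hub, all distances between endpoints are at most $\Delta=2L^h\min_i\|\delta_i\|$. Polarization gives

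$$2\langle\delta_i,\delta_j\rangle=\big[D(x_i',x_j)-D(x_i,x_j)\big]-\big[D(x_i',x_j')-D(x_i,x_j')\big].$$

Each bracket has absolute value at most $(1-L^{-2s_{ij}})\Delta^2\le2s_{ij}\Delta^2\log L$. The Gram matrix $\Gamma$ of the unit vectors $\delta_i/\|\delta_i\|$ therefore satisfies $|\Gamma_{ij}|\le8L^{2h}s_{ij}\log L$. Since $\operatorname{rank}\Gamma\ge(\operatorname{tr}\Gamma)^2/\|\Gamma\|_F^2$, we obtain the following.

**Proposition 4 (Chord certificate).** *If $k$ chords have a hub of depth $h$, then for every $L>1$,*

$$d_{\rm PR}(T;L)\ge\frac{k^2}{\sum_{i,j}\min\{1,\ (8L^{2h}s_{ij}\log L)^2\}}.$$

At gain $1+\varepsilon$, hub paths of length $O(1/\varepsilon)$ now cost only a constant factor.

### 4.2 From walls to short exchanges

Fix an integer $t\ge4$. A cell is *clear* if no wall has an endpoint in the $3\times3$ block centred on it.

A set $G\subseteq\mathbb Z^2$ is a *network of stretch $A$* if, whenever $x,y,x+u,y+u\in G$, there is a lattice path $\gamma$ from $0$ to $u$ of length at most $A\|u\|_1$ such that $x+\gamma$ and $y+\gamma$ consist of clear cells. We allow $x=y$ and $u=0$.

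A *corner at $o$* consists of the two walls $\{o,o+e_1\}$ and $\{o,o+e_2\}$. For $g\in G$, consider the walls with an endpoint within $\ell_\infty$-distance $2t$ of $g$. Call $g$ *empty* if there are none, and a *port* if they form exactly a corner at $g+(t,t)$. Define

$$\tau(x,y)=\min\{\|u\|_1:\ x+u\text{ is empty and }y+u\text{ is a port}\},$$

with value $\infty$ if no such $u$ exists. After travelling about $\tau(x,y)$ steps, we can hold one state in a corner while shifting the other. Appendix B turns this into bounds on exchange lengths and hub depth.

**Lemma 5 (Network certificate).** *Let $G$ be a network of stretch $A$, let $1\le M\le1/\varepsilon$, and let a nonempty set $Y\subseteq G$ lie within $\ell_1$-distance $M$ of a port $g$. Put $\sigma(x,y)=\varepsilon^2(1+\tau(x,y))^2$ if $\tau(x,y)\le M$, and $\sigma(x,y)=1$ otherwise. Then*

$$d_{\rm PR}(T;1+\varepsilon)\ge\frac{c\,|Y|^2}{\sum_{x,y\in Y}\sigma(x,y)}.$$

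*The same bound holds for every planar or bounded maze that contains the $CM$-neighbourhood of $g$ with the same walls. The constants depend only on $A$ and $t$.*

### 4.3 Sharp dimension laws

Place about $w$ corners irregularly, at spacing of order $r$. They serve about $wr^2$ chords, with exchange lengths of order $r$. Lemma 5 then gives dimension of order at least $\min\{wr^2,(\varepsilon r)^{-2}\}$, which involves the same two terms as Proposition 1(b). Appendix C supplies the details.

**Theorem 6 (The price of walls).** *In the plane,*

$$d(1,\varepsilon)\asymp\varepsilon^{-2/3},\qquad d(w,\varepsilon)\asymp\min\{\sqrt w/\varepsilon,\ \varepsilon^{-2}\}\quad(2\le w\le\infty).$$

*For $w\ge N\ge2$,*

$$d_N(w,\varepsilon)\asymp\min\{N^2,\ \sqrt w/\varepsilon,\ \varepsilon^{-2}\}.$$

*The lower bound on $d_N$ holds for every $w\ge2$. All lower bounds are attained by connected mazes.*

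Let $L_m^\star(T)$ be the infimum of the gains achievable in $\mathbb R^m$. Apply the theorem with $\varepsilon$ equal to a large or a small constant multiple of $\min\{m^{-1/2},\sqrt w/m\}$. If the large multiple exceeds one, use grid coordinates, which have gain at most two. This gives the dimension–gain curve.

**Corollary 7 (Two rates of improvement).** *For $w\ge N$ and $2\le m\le cN^2$, the largest value of $L_m^\star(T)-1$ over $N\times N$ mazes with at most $w$ internal walls is of order $m^{-1/2}$ when $m\le w$, and of order $\sqrt w/m$ when $m\ge w$.*

Hard mazes need not be designed. Appendix D finds a suitable network among independent random walls.

**Theorem 8 (Random mazes).** *There is an absolute $p_0>0$ with the following property. Let $0<p\le p_0$, $\delta>0$ and $N\ge2$. Make each internal edge of the $N\times N$ grid a wall independently with probability $p$. With probability at least $1-\delta$, simultaneously for all $0<\varepsilon\le1$,*

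$$c_{p,\delta}\min\{N^2,\varepsilon^{-2}\}\le d_{\rm PR}(T;1+\varepsilon)\le C\min\{N^2,\varepsilon^{-2}\}.$$

## 5 Discussion and Conclusion

At any fixed gain above one, mazes have bounded dimension, and a single encoder serves all of them. Knowing the walls improves the worst-case order only when there are fewer than about $\varepsilon^{-2}$ of them. Their arrangement also matters. One corner forces dimension of order $1/\varepsilon$, whereas a periodic array of infinitely many corners has dimension bounded independently of $\varepsilon$.

**Scope and limitations.** The results concern exact deterministic transitions. The constants are not optimized, and we do not claim better numerical bounds for the three $8\times8$ mazes of Anonymous (2027). The density $p_0$ is very small, so Theorem 8 does not cover that paper's fixed-wall ensemble. For bounded mazes with fewer than $N$ internal walls, our upper bound counts the boundary as walls and need not match the lower bound.

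## A Explicit Realizations

We use the following theorem of Katz (1989). If $\mathbb F_{q^n}=\mathbb F_q(\xi)$ with $n\ge2$, and $\chi$ is a nontrivial multiplicative character of $\mathbb F_{q^n}$, then $\big|\sum_{\lambda\in\mathbb F_q}\chi(\lambda-\xi)\big|\le(n-1)\sqrt q$.

*Proof of Proposition 1.* For part (a), set $r=1$.

**The shared code.** Let $q$ be the least prime with $q\ge(16/(\varepsilon r))^2$. Then $256\,\varepsilon^{-2/3}\le q\le C(\varepsilon r)^{-2}$. Put $B=\lceil4\varepsilon^{-3/2}\rceil+1$, so that $B^2\le36\varepsilon^{-3}\le q^5-1$. Write $\mathbb F_{q^5}=\mathbb F_q(\xi)$, choose a character $\chi$ of order $q^5-1$, and define unit vectors

$$\psi(x)=q^{-1/2}\big(\chi(\lambda-\xi)^{x_1+Bx_2}\big)_{\lambda\in\mathbb F_q}\in\mathbb C^q=\mathbb R^{2q}.$$

Their real inner products have the form $\langle\psi(x),\psi(y)\rangle=\kappa(x-y)$. If $0<\|v\|_\infty<B$, then $0<|v_1+Bv_2|<q^5-1$, so $\chi^{v_1+Bv_2}$ is nontrivial. Hence

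$$|\kappa(v)|\le4/\sqrt q\le\varepsilon r/4\le1/4\qquad(0<\|v\|_\infty<B).\tag{A.1}$$

**The representation.** For (a), let $\theta\equiv1$. For (b), let $\theta(x)=\min\{1,\rho(x)/r\}$, where $\rho(x)$ is the $\ell_1$-distance to the nearest wall endpoint. Give each cell with $\theta(x)<1$ its own orthonormal vector $\mathbf 1_x$, and set

$$\phi(x)=\Big(\tfrac\varepsilon2x,\ \ \theta(x)\psi(x),\ \ \sqrt{1-\theta(x)^2}\,\mathbf 1_x\Big),$$

where the last component is zero if $\theta(x)=1$. This map is injective and has the stated dimension. For $v=x-y\ne0$,

$$D(x,y)=\tfrac{\varepsilon^2}4\|v\|^2+2-2K(x,y),\qquad K(x,y)=\theta(x)\theta(y)\kappa(v).$$

Let $x',y'$ be the successors under one action. We may assume they are distinct. Write $D,K$ and $D',K'$ for the values before and after the action. The displacement changes by a vector of length at most one, so

$$D'-D\le\tfrac34\varepsilon^2\|v\|+2|K'-K|.\tag{A.2}$$

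It suffices to bound each term on the right by $\varepsilon D$, since $1+2\varepsilon\le(1+\varepsilon)^2$.

**Far pairs.** Suppose $\|v\|_\infty\ge B-1$. Then $D\ge\varepsilon^2\|v\|^2/4\ge4/\varepsilon$. The first term of (A.2) is at most $3D/\|v\|\le\varepsilon D$. The second is at most $4\le\varepsilon D$.

**Near pairs.** Suppose $\|v\|_\infty\le B-2$. By (A.1),
$$D\ge1+\varepsilon^2\|v\|^2/4\ge\max\{1,\varepsilon\|v\|\}.$$
This bounds the first term. For the second, it suffices to show $|K'-K|\le\varepsilon/2$. There are three cases.

- In (a), both $|K|$ and $|K'|$ are at most $\varepsilon/4$ by (A.1).
- In (b), if one cell is blocked, it stays at a wall endpoint, where $\theta=0$. Then $K=K'=0$.
- In (b), if both cells are translated, $\kappa(v)$ is unchanged and each value of $\theta$ changes by at most $1/r$. Then $|K'-K|\le2|\kappa(v)|/r\le\varepsilon/2$. □

The proof also shows that every unit translation of $\mathbb Z^2$ has gain at most $1+\varepsilon$ under $\phi$, whether or not it crosses walls. We use this in Appendix C.3.

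## B Steering Two States

*Proof of Lemma 5.* Words are read from left to right. Define

$$\omega_\rightarrow=\ \rightarrow,\qquad\omega_\uparrow=\ \uparrow,\qquad\omega_\leftarrow=\ \downarrow\rightarrow\uparrow\leftarrow\downarrow\leftarrow\uparrow,\qquad\omega_\downarrow=\ \leftarrow\uparrow\rightarrow\downarrow\leftarrow\downarrow\rightarrow.$$

If $o$ is the corner cell of a port, each $\omega_a$ fixes $o$. The one-letter words are blocked, and in the longer words exactly the fourth move is blocked. Started at a clear cell $x$, the word $\omega_a$ stays in the $3\times3$ block around $x$ and ends at $x+a$. So we can keep one state at $o$ while moving the other along any clear path, using at most seven actions per step.

Take the chords $(x,x+e_1)$ for $x\in Y$. A chord moves rigidly when its left cell follows a clear path.

**Hub depth.** Let $o=g+(t,t)$. Any chord can be moved to $\{g,g+e_1\}$ in at most $AM$ steps. The word $\uparrow^t\rightarrow^{t-1}\uparrow^3$ then takes it to $\{o+(-1,3),\,o\}$.

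The path from $o+(-1,3)$ leftwards to $g+(0,t+3)$ and then down to $g$ is clear, because $g$ is a port and $t+4\le2t$. From $g$, a clear path of length at most $AM$ leads to any $y\in Y$, and one more step leads to $y+e_1$. We follow these paths with the words $\omega_a$. Thus $o$ is a hub of depth $h\le CM$. Since $M\le1/\varepsilon$, we have $(1+\varepsilon)^{2h}\le e^{2C}$.

**Exchange lengths.** Suppose $\tau(x,y)\le M$, attained by $u$, and let $\gamma$ be the corresponding network path. The two chords are disjoint, because an empty cell cannot equal or neighbour a port. Set

$$\pi=\gamma\uparrow^t\rightarrow^t\ \text{ if }z=y,\qquad\pi=\gamma\uparrow^t\rightarrow^{t-1}\ \text{ if }z=y+e_1.$$

Started from $x$, $x+e_1$ or $z$, the word $\pi$ is never blocked. It takes $z$ to the corner cell of the port $y+u$. It takes $x$ and $x+e_1$ to clear cells, because $x+u$ is empty.

Let $\pi^{-1}$ retrace $\pi$. Then $\pi\,\omega_\rightarrow\pi^{-1}$ sends $\{x,z\}$ to $\{x+e_1,z\}$, and $\pi\,\omega_\leftarrow\pi^{-1}$ sends it back. The exchange length is therefore at most $2A\tau(x,y)+4t+7$.

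Each summand in Proposition 4 is now at most $C\sigma(x,y)$, which proves the bound. Every trajectory used starts within $M+1$ of $g$ and has length $O(M)$. This proves the last assertion. □

## C Worst-Case Mazes

This appendix proves Theorem 6.

### C.1 Upper bounds

Proposition 1(a) gives $C\varepsilon^{-2}$. If $1\le w\le\varepsilon^{-2}$, take $r=(w\varepsilon^2)^{-1/4}\in[1,\varepsilon^{-1/2}]$ in Proposition 1(b). Since $n_r\le10wr^2$, the dimension is at most $C\sqrt w/\varepsilon$.

For $w\ge N$, an $N\times N$ maze with at most $w$ internal walls is an invariant subsystem of a planar maze with at most $5w$ walls. It inherits these bounds. A regular simplex also realizes it in dimension $N^2-1$.

### C.2 Lower bounds for at least two walls

**The maze.** Take $t=4$ and $G=20\mathbb Z^2$. For a set $P\subseteq\mathbb Z^2$, place a corner at $20z+(4,4)$ for each $z\in P$, and no other walls. This maze is connected. The rows and columns through $G$ are clear, so $G$ is a network of stretch one. The cell $20z$ is a port if $z\in P$ and is empty otherwise.

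Fix integers $b,r\ge1$. Let $P$ contain:

- every point $2rz$ with $z\in\{0,\dots,b-1\}^2$;
- when $b\ge2$, the point $2rz+(r,r)$ whenever $\zeta_z=1$, where the $\zeta_z$ are independent fair bits indexed by $\{0,\dots,2b-1\}\times\{0,\dots,b-1\}$.

There are two walls if $b=1$, and at most $6b^2$ in general. Set

$$Y=\{20(2rz+f):\ z\in\{0,\dots,b-1\}^2,\ f\in\{0,\dots,r-1\}^2\}.$$

Then $k=|Y|=b^2r^2$, and $Y$ lies within $M=80br$ of the port at the origin. Assume for now that $M\le1/\varepsilon$.

**Estimating the certificate.** Let distinct $x,y\in Y$ have parameters $(z,f)$ and $(z',f')$.

If $f\ne f'$, take $u=-20f'$. Then $y+u$ is a port. The cell $x+u$ is empty, because $P\subseteq r\mathbb Z^2$ and $f-f'\notin r\mathbb Z^2$. Hence $\tau(x,y)\le40r$.

If $f=f'$, then $z\ne z'$. For $0\le j<b$, consider the event that $\zeta_{z+je_1}=0$ and $\zeta_{z'+je_1}=1$. On this event, the shift $u=20\big((r,r)-f+2rje_1\big)$ gives $\tau(x,y)\le40r(j+1)\le M$.

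Join two indices if their events share a bit. The resulting graph is a union of paths, so among the first $J$ events at least $J/2$ are mutually independent. The first $J$ events therefore all fail with probability at most $(3/4)^{J/2}$. It follows that

$$\mathbb E\,\sigma(x,y)\le C\varepsilon^2r^2+(3/4)^{b/2}.$$

There are at most $kb^2$ ordered pairs with $f=f'$, and $b^2(3/4)^{b/2}$ is bounded. Including the diagonal,

$$\mathbb E\sum_{x,y\in Y}\sigma(x,y)\le C(k+k^2\varepsilon^2r^2).$$

By Lemma 5, some choice of bits gives

$$d_{\rm PR}(T;1+\varepsilon)\ge c\min\{b^2r^2,\ (\varepsilon r)^{-2}\}.\tag{C.1}$$

**Choosing the parameters.** Let $m_0=\min\{N^2,\sqrt w/\varepsilon,\varepsilon^{-2}\}$, with $N=\infty$ for the plane. Put $S=c_1\sqrt{m_0}$ for a small absolute constant $c_1\le1$. If $S<1$, then $m_0$ is bounded and there is nothing to prove. Otherwise set

$$b=\min\big\{\lfloor S\rfloor,\ \max\{1,\lfloor\sqrt{w/6}\rfloor\}\big\},\qquad r=\lfloor S/b\rfloor.$$

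The maze has at most $w$ walls, and $S/2\le br\le S\le c_1\min\{N,1/\varepsilon\}$. For small $c_1$, this gives $M\le1/\varepsilon$. It also ensures that, after a translation, the walls and the neighbourhood required by Lemma 5 fit strictly inside the $N\times N$ grid.

If $b=\lfloor S\rfloor$, then $r=1$ and $(\varepsilon r)^{-2}\ge m_0$. Otherwise $b^2\ge w/24$, and

$$(\varepsilon r)^{-2}\ge\frac{b^2}{\varepsilon^2S^2}\ge\frac{w}{24\,\varepsilon^2m_0}\ge\frac{m_0}{24}.$$

In both cases, (C.1) is at least $cm_0$.

### C.3 A single wall

By symmetry, let the wall be $\{(0,0),(1,0)\}$.

**Lower bound.** Take the cells $(j,0)$ with $0\le j<k$, where $k=\lceil\varepsilon^{-2/3}\rceil+1$. Any pair of them can be translated horizontally by way of the row above. With its left cell at the origin, the action $\rightarrow$ increases its separation by one. With its right cell at the origin, $\rightarrow$ decreases its separation by one. All these pairs therefore reach one another in $h=O(k)$ steps. Now $h\varepsilon=O(1)$ and $kh^2\varepsilon^2=O(1)$, so (1) gives $d_{\rm PR}\ge c\varepsilon^{-2/3}$.

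**Upper bound.** Take $\phi$ from Proposition 1(b) with $r=\varepsilon^{-2/3}$, and define

$$\Phi(x)=\big(6x_2/\varepsilon,\ \phi(x_1,0)\big).$$

This map is injective. It uses only $O(r)$ private coordinates, so its dimension is $O(r+(\varepsilon r)^{-2})=O(\varepsilon^{-2/3})$.

Vertical actions preserve all distances. For two cells in the same row, a horizontal action acts on their first coordinates either as in the wall's row or as a unit translation. Appendix A covers both cases. Two cells in different rows are at distance at least $6/\varepsilon$, and a horizontal action moves each image by at most $3$. Hence $\Phi$ has gain at most $1+\varepsilon$. □

## D Random Mazes

The upper bound in Theorem 8 follows from Proposition 1(a) and the simplex. For the lower bound, first consider independent walls on all of $\mathbb Z^2$, and take $t=300$.

Two cells are *king-adjacent* if their $\ell_\infty$-distance is one. An *animal* is a finite king-connected set. Call a cell *dirty* if it is not clear. Call it *good* if every animal $S$ containing it has at most $|S|/10$ dirty cells. Let $G$ be the set of good cells.

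### D.1 Good cells form a network

We use the following fact (Kesten, 1986; see also Timár, 2013). For an animal $Z$, let $\partial Z$ consist of the cells that are king-adjacent to $Z$ and lie in the infinite nearest-neighbour component of $\mathbb Z^2\setminus Z$. Then $\partial Z$ is nearest-neighbour connected.

**Lemma 9.** *For every set of walls, $G$ is a network of stretch $23$.*

*Proof.* Let $x,y,x+u,y+u$ be good. Call $z$ *forbidden* if $x+z$ or $y+z$ is dirty. In any animal containing $0$ or $u$, at most one fifth of the cells are forbidden. In particular, $0$ and $u$ are not forbidden, which settles the case $u=0$.

Otherwise, let $\gamma_0$ be a shortest lattice path from $0$ to $u$. Let $S$ be its union with all king-connected components of forbidden cells that meet it. Every animal $S'$ with $\gamma_0\subseteq S'\subseteq S$ satisfies $|S'|\le|\gamma_0|+|S'|/5$. Hence $S$ is finite and $|S|\le\frac54(\|u\|_1+1)$.

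None of these components $Z$ separates $0$ from infinity. If one did, it would meet both horizontal half-axes, so a segment of fewer than $|Z|$ cells would join it to $0$. The resulting animal would be more than half forbidden. The same argument applies to $u$.

Follow $\gamma_0$ until the next cell lies in a forbidden component $Z$. The current cell is joined to $0$ outside $Z$, so it lies in $\partial Z$. The cell just after the last visit of $\gamma_0$ to $Z$ is joined to $u$ outside $Z$, so it also lies in $\partial Z$. Connect these two cells within $\partial Z$, which contains no forbidden cell, and continue along $\gamma_0$.

The resulting path avoids forbidden cells and stays within $\ell_\infty$-distance one of $S$. After erasing loops, its length is at most $9|S|\le23\|u\|_1$. □

### D.2 Ports are found quickly

At most $64^s$ animals of size $s$ contain a given cell. Whether a cell is dirty depends on 24 edges, and each wall makes 12 cells dirty. An animal with more than $s/20$ dirty cells thus requires more than $s/240$ walls among at most $24s$ edges. For sufficiently small $p_0$,

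$$\Pr\big[\text{some animal of size $s$ containing $x$ has more than $s/20$ dirty cells}\big]\le\big(2^{30}p^{1/240}\big)^s\le8^{-s}.\tag{D.1}$$

In particular, each cell is good with probability at least $6/7$. From now on, constants may depend on $p$.

**Lemma 10.** *If $\|x-y\|_\infty>5t$, then $\Pr[\tau(x,y)>R]\le Ce^{-c\sqrt R}$ for all $R\ge1$.*

*Proof.* We may assume that $\ell=\lceil\sqrt R\rceil\ge2t$. Call a cell *$\ell$-good* if it satisfies the goodness condition for all animals of size at most $\ell$. Let $E_u$ be the event that:

- the walls around $x+u$ have the empty pattern;
- the walls around $y+u$ have the port pattern;
- both cells are $\ell$-good.

The two patterns involve disjoint sets of edges, of bounded size, so they occur together with probability at least $c$. Condition on them. The prescribed corner makes 15 cells dirty. An animal containing one of these cells and either $x+u$ or $y+u$ has at least $t=300$ cells. So the corner accounts for at most one twentieth of any animal containing $x+u$ or $y+u$.

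The remaining walls are stochastically dominated by the unconditioned walls. By (D.1), both cells are good with conditional probability at least $5/7$. Hence $\Pr[E_u]\ge c$.

The event $E_u$ depends only on edges with an endpoint within distance $\ell$ of $x+u$ or $y+u$. It therefore shares edges with only $O(\ell^2)$ other events $E_{u'}$. Among the shifts with $\|u\|_1\le R$, we can greedily select at least $cR^2/\ell^2$ mutually independent events. All of them fail with probability at most $e^{-cR}$.

Finally, by (D.1), the probability that one of these cells $x+u$ or $y+u$ is $\ell$-good but not good is at most $CR^28^{-\ell}$. Outside these two exceptional events, $\tau(x,y)\le R$. □

### D.3 Proof of the lower bound in Theorem 8

Let $Q=\{x:\|x\|_1\le M/2\}$ and $Y=Q\cap G$. Define $\sigma$ as in Lemma 5 with $\varepsilon=1/M$. Only $O(M^2)$ pairs in $Q$ have $\|x-y\|_\infty\le5t$, and each has $\sigma\le4$. Applying Lemma 10 to the other pairs gives

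$$\mathbb E\sum_{x,y\in Q}\sigma(x,y)\le CM^2+CM^4\big(M^{-2}+e^{-c\sqrt M}\big)\le CM^2.$$

For $M\ge M_0(p)$, we have three estimates:

- By Markov's inequality, this sum exceeds $10CM^2$ with probability at most $1/10$.
- By Markov's inequality, $|Y|<|Q|/2$ with probability at most $2/7$.
- By Lemma 10 with $y=0$, the set $Q$ contains no port with probability at most $1/10$.

So with probability at least $1/2$, Lemmas 5 and 9 certify dimension at least $cM^2$ at gain $1+1/M$. By the last assertion of Lemma 5, this conclusion is forced by the wall pattern inside a box of side $C'M$. Call a pattern on such a box *hard* if it forces the conclusion in every maze containing it. A random pattern is hard with probability at least $1/2$.

The $N\times N$ maze contains $\lfloor N/(C'M)\rfloor^2$ disjoint boxes, and their patterns are independent. Consider all powers of two with $M_0\le M\le N/H$. The probability that some such $M$ has no hard box is at most

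$$\sum_{j\ge0}2^{-\lfloor2^jH/C'\rfloor^2},$$

which is at most $\delta$ for a sufficiently large $H=H(p,\delta)$.

Suppose that every such $M$ has a hard box, and let $0<\varepsilon\le1$. If $\min\{N/H,1/\varepsilon\}<2M_0$, the claim follows from $d_{\rm PR}\ge1$. Otherwise, let $M$ be the largest power of two not exceeding this minimum. Since $\varepsilon\le1/M$,

$$d_{\rm PR}(T;1+\varepsilon)\ge d_{\rm PR}(T;1+1/M)\ge cM^2\ge c_{p,\delta}\min\{N^2,\varepsilon^{-2}\}.\qquad\square$$
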